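\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{The}{Theorem}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Exa}[The]{Example}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}
\numberwithin{The}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\pf}{\noindent{\sl Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Operator Regular Variation of Liouville Distributions beyond Diagonal Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liouville distributions with a regularly varying driving function are known to be operator regularly varying under diagonal scaling. We prove operator regular variation, as vague convergence off an explicit invariant subspace, for every diagonalizable matrix with positive eigenvalues. Only regular variation of the sum of the components is assumed. The tail index, a logarithmic correction and the limiting measure, which can be singular, are computed from a piecewise linear minimization problem. The convergence extends to Jordan blocks if one critical eigenvalue is semisimple or if the scaling attains its maximal growth in the positive orthant. Under the same proviso, we give an exact criterion for complex eigenvalues, and for real eigenvalues we show that the condition on the sum is necessary outside a countable set of tail indexes. This set is identified exactly, and it is empty for diagonal matrices.
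\end{abstract}

\section{Introduction}
\label{S1}

Operator regular variation describes the tail of a random vector $X$ through the probabilities $\PP(X\in t^EB)$, $t\to\infty$, where $E$ is a matrix and $t^E=\exp(E\log t)$ \cite{MS01,BE07}. A diagonal $E$ rescales each component separately. A general $E$ can also give different rates to sums and differences of components, and so describes events on which several risks are large and nearly equal. As in hidden regular variation \cite{LRR14}, the limit is taken after a cone of more likely extremes has been removed.

We study this problem for a Liouville random vector $X=RD$ in $\R^d$, $d\ge2$. Here $R>0$ is independent of the Dirichlet vector $D$, which has parameters $a_1,\dots,a_d>0$ \cite{GR87,MN10}. Put $a=\sum_ia_i$ and
\[
p(y)=\frac{\Gamma(a)}{\prod_i\Gamma(a_i)}\prod_{i=1}^dy_i^{a_i-1},\qquad y\in(0,\infty)^d,
\]
with $p=0$ elsewhere. If $R$ has density $r^{a-1}g(r)$, then $X$ has density $g(\sum_ix_i)p(x)$, and $g$ is called the driving function. Li \cite{Li23} obtained operator regular variation of $X$ for regularly varying $g$ and diagonal $E$, by extending the density criterion of de Haan and Resnick \cite{HR87}. The sequel \cite{Li25} adds slowly varying factors and treats Liouville copulas, again with diagonal matrices. Extremal attractors of these copulas were derived in \cite{BN17}.

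Our aim is to remove the restriction to diagonal matrices. The main result, Theorem \ref{main}, applies to every diagonalizable $E$ with positive eigenvalues, and thus to every symmetric positive-definite $E$. If the tail of $R$ is regularly varying with a negative index, it shows that
\[
\frac{\PP(X\in t^E\,\cdot\,)}{\PP(R>t^\lambda)\,t^{-\kappa}(\log t)^q}
\]
converges vaguely, off a subspace $W$, to a non-zero measure. We give formulas for $\lambda$, $\kappa$, $q$, $W$ and the limit. No density is required, and a boundary case of index zero is included. Under either of two conditions, (A) and (B) in Section \ref{S3}, we also treat Jordan blocks, prove a sharp converse for real eigenvalues (Theorem \ref{converse}), and decide when complex eigenvalues are allowed (Theorem \ref{complex}). The subspace $W$ matters even for diagonal $E$: the statement in \cite{Li23} for all Borel sets bounded away from the origin needs a restriction (Remark \ref{diag}).

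The density criterion cannot give these results. Under non-diagonal scaling several faces of the orthant may merge, and the mass may collect where they meet. The pointwise limit of the densities then predicts the wrong rate and the wrong measure (Example \ref{three}). Hashorva \cite{Ha26} met a similar merging for linear images of Dirichlet scale mixtures with radius in the Gumbel domain. He excludes it by a rank condition, and gives a trivariate example with a logarithmic factor. In Section \ref{S2} we handle all such degenerations of $D$ under scalings with positive eigenvalues, and Section \ref{S3} combines this with the radial part.

Several ideas come from elsewhere. Our set of admissible exponents is a relative of the positive Bergman complex \cite{AKW06}. That the power of a logarithm is the dimension of a set of minimizers is familiar for degenerating volume forms \cite{BJ17}; see \cite{KW24} for volume integrals attached to hyperplane arrangements. Proposition \ref{elem} is an elementary version of the closure under integration studied in \cite{CCRS24}. The use of Mellin zeros in the converse, and the oscillating counterexample, follow Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky \cite{JMRS09}.

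We write $|x|=\sum_i|x_i|$, $\|\cdot\|$ for the associated operator norm, $\Delta=\{y\ge0:|y|=1\}$ and $\tau=\log t$. Logarithms of vectors are component-wise, and $t^w$ is the diagonal matrix with entries $t^{w_i}$. The class of regularly varying functions with index $\gamma$ is $\RV_\gamma$. Vague convergence on an open set $O$ is tested on the class $C_c(O)$ of real continuous functions with compact support, and $\nu(f)=\int f\,d\nu$. Constants $C$ may change from line to line.

\section{Dirichlet distributions under operator scaling}
\label{S2}

In this section all eigenvalues of $E$ are real and positive. The {\em critical eigenvalue} $\lambda$ is the largest eigenvalue such that the sum of the generalized eigenspaces with eigenvalues at least $\lambda$ meets $\Delta$. Let $H=\lambda I-E$, let $P_h$ be the spectral projection of $H$ for its eigenvalue $h$, and let $\T$ be the set of non-negative eigenvalues of $H$. For $s\ge0$, let $U_s$ be the range of $\sum_{h\le s}P_h$. Then $0\in\T$, and the choice of $\lambda$ means that
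\begin{equation}
\label{critical}
U_0\cap\Delta\ne\emptyset,\qquad \sum_{h\ge0}P_hy\ne0\ \mbox{ for all } y\in\Delta.
\end{equation}
The next definition describes the orders $y_i\asymp t^{-w_i}$ that are possible when $y\in\Delta$ and $t^Hy$ stays bounded.

\begin{Def}
\label{adm}
For $w\in[0,\infty)^d$ and $s\ge0$, let $S_s(w)=\{i:w_i\le s\}$ and $L_s(w)=\{y\in\R^d:y_i=0\mbox{ for }i\notin S_s(w)\}$. We call $w$ {\em admissible} if, for every $s\ge0$, the set $S_s(w)$ is the support of some point of $U_s\cap\Delta$. Let $\A$ be the set of admissible vectors, and put
\begin{equation}
\label{Phi}
\Phi(w)=\sum_{i=1}^d(a_i-1)w_i+\int_0^\infty\codim\big(U_s\cap L_s(w)\big)\,ds,
\end{equation}
\[
\kappa=\min_{\A}\Phi,\qquad \A_*=\{w\in\A:\Phi(w)=\kappa\},\qquad q=\dim\A_*.
\]
\end{Def}

These quantities are well defined. Taking the largest possible support for every $s$ gives an admissible vector. The set $\A$ is closed: if $w^n\to w$, then $S_s(w)=S_{s+\epsilon}(w^n)$ and $U_s=U_{s+\epsilon}$ for small $\epsilon>0$ and large $n$. The function $\Phi$ is Lipschitz, and $\Phi(w)\ge\sum_ia_iw_i$ because $\int_0^\infty\codim L_s(w)\,ds=\sum_iw_i$. Hence $\A_*$ is non-empty and compact.

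The signs of the differences $w_i-w_j$ and $w_i-h$, $h\in\T$, divide $[0,\infty)^d$ into finitely many relatively open polyhedra, which we call {\em cells}. The set $\A$ is a union of cells. Fix a cell $\sigma\subseteq\A$ and $w\in\sigma$. Any two flags of subspaces have a common adapted basis. So there is a basis $v_1,\dots,v_d$ of determinant $\pm1$, depending only on $\sigma$, such that each $U_s$ and each $L_s(w)$ is spanned by some of the $v_j$. Put
\[
h_j=\min\{s\ge0:v_j\in U_s\},\quad k_j=\max\{w_i:(v_j)_i\ne0\},\quad n_j=\max\{h_j,k_j\}.
\]
The space $U_s\cap L_s(w)$ is spanned by the $v_j$ with $n_j\le s$, so the integral in \eqref{Phi} equals $\sum_jn_j$. Thus $\Phi$ is affine on $\sigma$, and $\A_*$ is also a union of cells.

Let $v_j'$ be obtained from $v_j$ by setting to zero the coordinates $i$ with $w_i\ne k_j$. The following linear maps of $z\in\R^d$ do not depend on $w\in\sigma$:
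\[
\Pi_\sigma z=\sum_{j:\,h_j\ge k_j}z_jP_{h_j}v_j,\qquad
\Lambda_\sigma z=\sum_{j:\,k_j\ge h_j}z_jv_j',\qquad
\ell_\sigma z=\sum_{i:\,w_i=0}(\Lambda_\sigma z)_i.
\]
For each value outside $\T$ taken by the $w_i$, choose one index where it is taken, and let $I_\sigma$ be the set of chosen indexes. Then $(w_i)_{i\in I_\sigma}$ are coordinates on $\sigma$. For a $q$-dimensional cell $\sigma\subseteq\A_*$, let $|\sigma|$ be its volume in these coordinates, with $|\sigma|=1$ if $q=0$. Put
\[
Q_\sigma=\{x\in(0,\infty)^d:1\le x_i<e\mbox{ for }i\in I_\sigma\},\qquad
m_\sigma(dz)=|\sigma|\,1_{Q_\sigma}(\Lambda_\sigma z)\,p(\Lambda_\sigma z)\,dz.
\]
Sums and unions over $\sigma$ always run over the $q$-dimensional cells of $\A_*$.

\begin{Pro}
\label{local}
Suppose that $E$ is diagonalizable.
\begin{enumerate}
\item For $w$ in a cell $\sigma\subseteq\A$ and $t\ge1$, the substitution $y=\sum_jt^{-n_j}z_jv_j$ satisfies
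\[
p(y)\,dy=t^{-\Phi(w)}p(t^wy)\,dz,\qquad |z|\le C\big(|t^wy|+|t^Hy|\big),
\]
with $C$ independent of $w$ and $t$. As $t\to\infty$, the linear maps $z\mapsto(\sum_iy_i,t^Hy,t^wy)$ converge to $(\ell_\sigma,\Pi_\sigma,\Lambda_\sigma)$, uniformly for $w$ in compact subsets of $\sigma$.
\item Fix $c>1$ and let $G_t=\{y\in(0,\infty)^d:1/c\le|y|\le c,\ |t^Hy|\le c\}$. There is a constant $C$ such that $\dist(-\log y,\tau\A)\le C$ for all large $t$ and all $y\in G_t$.
\item There is $\delta>0$ such that $\Phi(w)\ge\kappa+\delta\dist(w,\A_*)$ for all $w\in\A$.
\end{enumerate}
\end{Pro}

\pf (1) The Jacobian is $t^{-\sum_jn_j}$, and $p(y)=t^{-\sum_i(a_i-1)w_i}p(t^wy)$. This gives the first formula. Let $v_j^*$ be the dual basis. The form $v_j^*$ vanishes on $L_s(w)$ for $0\le s<k_j$, so $|v_j^*(y)|\le Ct^{-k_j}|t^wy|$. If $h_j>0$, it vanishes on the range of $P_h$ for all $h<h_j$, so $|v_j^*(y)|\le Ct^{-h_j}|t^Hy|$. If $h_j=0$, then $n_j=k_j$. As $z_j=t^{n_j}v_j^*(y)$, the bound follows. The limits are read off from
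\[
t^{-n_j}t^Hv_j=\sum_{h\le h_j}t^{h-n_j}P_hv_j,\qquad (t^{-n_j}t^wv_j)_i=t^{w_i-n_j}(v_j)_i
\]
and $y_i=t^{-w_i}(t^wy)_i$. On a compact subset of $\sigma$, the negative exponents here stay away from zero.

(2) After dividing by $|y|$, we may assume that $y\in\Delta$ and $|t^Hy|\le c^2$. Fix $\gamma>\log d$. Sort the numbers $-\log y_i$, $1\le i\le d$, and $h\tau$, $h\in\T$, and cut the list at every gap larger than $\gamma$. Each resulting group has diameter at most $2d\gamma$, so for large $t$ it contains at most one of the numbers $h\tau$. Choose a representative of each group, taking $h\tau$ when possible, and let $\tau w_i$ represent the group of $-\log y_i$. It suffices to show that $w\in\A$ when $\gamma$ is large enough.

Let $s\ge0$. The set $S_s(w)$ is non-empty, because $\min_i(-\log y_i)\le\log d$ lies in the group of $0$. Let $\epsilon$ be the largest of the numbers $y_i$, $i\notin S_s(w)$, and $t^{-h}$, $h\in\T$, $h>s$, with $\epsilon=0$ if there are none. The gaps between groups give $y_i\ge e^\gamma\epsilon$ for $i\in S_s(w)$. The point $y$ is within $C\epsilon$ of both $L_s(w)$ and $U_s$. Only finitely many pairs of subspaces occur, so there is $y'\in U_s\cap L_s(w)$ with $|y-y'|\le C_0\epsilon$, where $C_0$ does not depend on $\gamma$. If $e^\gamma>C_0$, then $y'$ is non-negative with support $S_s(w)$. Hence $w\in\A$.

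(3) This is a bound of Hoffman's type \cite{Ho52}. Let $\bar\sigma$ be the closure of a cell of $\A$. Let $K$ be the convex set $\bar\sigma\cap\A_*$ if it is non-empty, and a single point of $\A_*$ otherwise. The function $\kappa+\delta\dist(\cdot,K)-\Phi$ is convex on $\bar\sigma$. For small $\delta$ it is non-positive at the vertices, and it is non-increasing in each recession direction because $\Phi(w)\ge\sum_ia_iw_i$. It is therefore non-positive on $\bar\sigma$.
\epf

\begin{The}
\label{angular}
Let $E$ be diagonalizable with positive eigenvalues, and put $\theta(t)=t^{-\kappa}(\log t)^q$. Then $\PP(t^HD\in\cdot\,)/\theta(t)$ converges vaguely on $\R^d$ to a non-zero Radon measure $\pi$. For every Borel function $\phi\ge0$ on $(0,\infty)\times\R^d$,
\begin{equation}
\label{pi}
\int_0^\infty\!\!\int\phi(r,rx)\,\pi(dx)\,r^{a-1}dr=\sum_\sigma\int\phi(\ell_\sigma z,\Pi_\sigma z)\,m_\sigma(dz).
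\end{equation}
\end{The}

\pf Let $0\le\phi\le1$ belong to $C_c((0,\infty)\times\R^d)$, and consider
\begin{equation}
\label{It}
I_t=\frac1{\theta(t)}\int\phi(|y|,t^Hy)\,p(y)\,dy=\frac1{\theta(t)}\int_0^\infty\EE\,\phi(r,rt^HD)\,r^{a-1}dr.
\end{equation}
The first integrand vanishes outside $G_t$ for a suitable $c$. We show that $I_t$ is bounded and tends to the right-hand side of \eqref{pi}.

{\em Step 1: upper bounds.} Divide $\R^d$ into unit cubes. Suppose that a cube $K$ meets $-\log G_t$. By Proposition \ref{local} (2), there is $w\in\A$ with $\tau w$ at bounded distance from $K$. If $y\in G_t$ and $-\log y\in K$, then $t^wy\in[1/C,C]^d$, and the variable $z$ of part (1) is bounded. Parts (1) and (3) give
\begin{equation}
\label{cube}
\int_{\{y\in G_t:\,-\log y\in K\}}p(y)\,dy\le Ct^{-\Phi(w)}\le Ct^{-\kappa}e^{-\delta\dist(K,\tau\A_*)}.
\end{equation}
At most $C\tau^q(1+k)^d$ cubes lie within distance $k$ of $\tau\A_*$. Hence $I_t$ is bounded. Moreover, the points with $\dist(-\log y,\tau\A_*)>M$ contribute at most $Ce^{-\delta M/2}$ to $I_t$.

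{\em Step 2: the main term.} For $0<\epsilon<1/2$, let $\sigma_\epsilon$ be the closure of $\sigma$ shrunk by the factor $1-\epsilon$ about a fixed point of $\sigma$. Call $w\in\sigma_\epsilon$ a grid point if $\tau w_i\in\mathbb Z$ for all $i\in I_\sigma$. The number of grid points is asymptotic to $(1-\epsilon)^q|\sigma|\tau^q$. For $N>e$ and a grid point $w$, put
\[
B_w=\{y:t^wy\in Q_\sigma\cap[1/N,N]^d\}.
\]
These sets are disjoint for large $t$. Within one cell, this holds because $y\in B_w$ forces $\tau w_i=\lceil-\log y_i\rceil$ for $i\in I_\sigma$. For different cells, it holds because the sets $\sigma_\epsilon$ are compact and disjoint.

Apply Proposition \ref{local} (1) to $t^\kappa\int_{B_w}\phi(|y|,t^Hy)p(y)\,dy$. In the variable $z$, the integrand is uniformly bounded and vanishes outside a fixed ball. The boundary of $Q_\sigma\cap[1/N,N]^d$ lies in finitely many hyperplanes $\{x_i=c'\}$ with $c'\ne0$, so its preimage under $\Lambda_\sigma$ is a null set. Dominated convergence therefore applies along any sequence of pairs $(t,w)$ with $t\to\infty$ and $w\in\sigma_\epsilon$, and the limit does not depend on the sequence. Summing over the grid points, we find that the sets $B_w$ contribute $(1-\epsilon)^qJ_N+o(1)$ to $I_t$, where
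\[
J_N=\sum_\sigma\int\phi(\ell_\sigma z,\Pi_\sigma z)\,1_{[1/N,N]^d}(\Lambda_\sigma z)\,m_\sigma(dz).
\]

{\em Step 3: the remainder.} Let $\log N>M+d(M+1)$. Suppose that $-\log y$ is within $M$ of $\tau\sigma_{2\epsilon}$. For large $t$, the equations $\tau w_i=\lceil-\log y_i\rceil$, $i\in I_\sigma$, then define a grid point $w\in\sigma_\epsilon$ with $y\in B_w$.

The set $\A_*\setminus\bigcup_\sigma\sigma_{2\epsilon}$ is empty if $q=0$. Otherwise it is a finite union of bounded polyhedra of dimension at most $q$ and total $q$-dimensional volume $O(\epsilon)$. At most $C_M(\epsilon+o(1))\tau^q$ cubes lie within $M$ of its dilation by $\tau$, and by \eqref{cube} they contribute at most $C_M(\epsilon+o(1))$ to $I_t$. Letting $t\to\infty$ and then $\epsilon\to0$, we obtain
\[
J_N\le\liminf_{t\to\infty} I_t\le\limsup_{t\to\infty} I_t\le J_N+Ce^{-\delta M/2}.
\]
Now let $N\to\infty$ and then $M\to\infty$. This proves the claim about $I_t$.

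{\em Step 4: the measure $\pi$.} Take $\phi(r,x)=\psi(r)f(x/r)$ in \eqref{It}, with $\psi\in C_c(0,\infty)$ and $f\in C_c(\R^d)$. It follows that $\EE f(t^HD)/\theta(t)$ has a finite limit, which defines $\pi$. For general continuous $\phi$ with compact support, dominated convergence in the last integral of \eqref{It} gives \eqref{pi}. Both sides are Radon measures in $\phi$, so the identity extends to Borel functions.

It remains to see that $m_\sigma\ne0$. Fix $w\in\sigma$. For each value $s$ of the $w_i$, take $y^{(s)}\in U_s\cap\Delta$ with support $S_s(w)$, and put $y=\sum_sc_st^{-s}y^{(s)}$ with constants $c_s>0$. Then $t^Hy$ is bounded, and $(t^wy)_i\to c_{w_i}y_i^{(w_i)}>0$. Choose the $c_s$ so that this limit vector is interior to $Q_\sigma$. By Proposition \ref{local} (1), the corresponding vectors $z$ are bounded, and $\Lambda_\sigma$ maps any of their limit points to that interior point. So $m_\sigma$ has positive density on an open set. Since $\ell_\sigma>0$ there, $\pi\ne0$.
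\epf

\begin{Rem}
Suppose that $w\in\A_*$ takes a value $s\notin\T$ exactly on the index set $J$. The derivative of $\Phi$ with respect to this common value must vanish, so
\[
\sum_{i\in J}(1-a_i)=\dim\big(U_s\cap L_s(w)\big)-\dim\big(U_s\cap L_{s-}(w)\big).
\]
By admissibility the right-hand side is a positive integer. Hence $q=0$ unless some sum $\sum_{i\in J}(1-a_i)$ is a positive integer. Each such $J$ has at least two elements and $S_0(w)\ne\emptyset$, so $q\le(d-1)/2$ in all cases.
\end{Rem}

Jordan blocks need a different argument. Call a function on $\R^n$ {\em elementary} if $\R^n$ has a finite partition into sets, each given by finitely many strict or weak affine inequalities, on each of which the function is a finite sum of polynomials times exponentials of real linear forms.

\begin{Pro}
\label{elem}
If $\varphi(x,\xi)$ is elementary, then there is an elementary function of $x$ that equals $\int\varphi(x,\xi)\,d\xi$ whenever this integral converges absolutely.
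\end{Pro}

\pf By Fubini's theorem we may take $\xi\in\R$. Partition the $x$-space by affine inequalities so that, over each piece, the break points in $\xi$ are affine functions of $x$ in a fixed order. Between consecutive break points, $\varphi=\sum c_{k,\gamma}(x)\xi^ke^{\gamma\xi}$ over distinct pairs $(k,\gamma)$. On an unbounded interval, absolute convergence at $x$ forces $c_{k,\gamma}(x)=0$ for all terms that do not decay exponentially, and we omit these terms. Each remaining term has a primitive of the same type. Its values at the affine end points are elementary.
\epf

Let $\mathcal F$ be the field of germs at infinity of quotients of finite sums of terms $ct^\gamma\tau^k$, with $c,\gamma\in\R$ and $k\in\mathbb Z$. A non-zero element of $\mathcal F$ is asymptotic to one such term, and we call $t^\gamma\tau^k$ its {\em order}. In particular, signs are eventually constant and bounded elements converge.

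The entries of $t^{\pm E}$ lie in $\mathcal F$. By Cramer's rule, so does $\min_{y\in\Delta}|t^{-E}y|$, which is the value of a linear program. Let $b(t)$ be the order of its reciprocal, and put $M_t=b(t)t^{-E}$. Then
\begin{equation}
\label{b}
\min_{y\in\Delta}|M_ty|\asymp1.
\end{equation}
It follows from \eqref{critical} and the compactness of $\Delta$ that $b(t)=t^\lambda\tau^k$ for some integer $k$. If $\lambda$ is semisimple, that is, has no non-trivial Jordan block, the same relations give $b(t)=t^\lambda$ and $M_t=t^H$.

\begin{The}
\label{jordan}
For every $E$ with real positive eigenvalues, there is a function
\[
\theta(t)=t^{-\kappa'}(\log t)^\eta(\log\log t)^n,\qquad\kappa',\eta\in\R,\quad n\in\{0,1,\dots\},
\]
such that $\pi_t=\PP(M_tD\in\cdot\,)/\theta(t)$ converges vaguely on $\R^d$ to a non-zero Radon measure $\pi$. If $\lambda$ is semisimple, then $\kappa'=\kappa$.
\end{The}

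\pf By \eqref{b}, for each large fixed $r$ the polytope $\{y\in\Delta:|M_ty|\le r\}$ has dimension $d-1$ for large $t$. Its vertices have coordinates in $\mathcal F$, and its face lattice is eventually constant. Triangulate it by a rule that depends only on the face lattice: cone from a chosen vertex over the facets not containing it, and proceed inductively, using one fixed ordering of the vertices.

Consider one simplex, with vertices $y^1,\dots,y^d\in\mathcal F^d$. Write its barycentric coordinates as $s_j=e^{\xi_j}/\sum_ke^{\xi_k}$, with $\xi_d=0$. For continuous $f$, the simplex contributes
\begin{equation}
\label{simplex}
|\det(y^1,\dots,y^d)|\int_{\R^{d-1}}f\Big(\sum_js_jM_ty^j\Big)\,p\Big(\sum_js_jy^j\Big)\prod_js_j\,d\xi
\end{equation}
to $\EE f(M_tD)$. The bounded vectors $M_ty^j$ have limits $x^j$. Each $y^j_i$ is either zero or asymptotic to $c_{ij}t^{\gamma_{ij}}\tau^{k_{ij}}$, with $c_{ij}>0$. There is no cancellation in $\sum_js_jy_i^j$. So replacing the $y_i^j$ by their leading terms changes the factor $p$ by a relative error $o(1)$, uniformly in $\xi$.

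Put $l_{ij}=\xi_j+\gamma_{ij}\tau+k_{ij}\log\tau$ when $y_i^j\ne0$, and $l_{0j}=\xi_j$. For $0\le i\le d$, let $l_i=\max_jl_{ij}$ and $\zeta_{ij}=e^{l_{ij}-l_i}$. The array $\zeta$ lies in the compact set $Z$ of arrays with entries in $[0,1]$ and maximum $1$ in each row. We have
\[
s_j=\frac{\zeta_{0j}}{\sum_k\zeta_{0k}},\qquad
\sum_js_jy_i^j=(1+o(1))\,e^{l_i-l_0}\,\frac{\sum_jc_{ij}\zeta_{ij}}{\sum_k\zeta_{0k}}.
\]
Thus the integrand in \eqref{simplex} is $e^\Psi\big(\chi(\zeta)f(\sum_js_jx^j)+o(1)\big)$, uniformly in $\xi$, where $\chi$ is continuous and positive on $Z$ and
\[
\Psi=\sum_{i=1}^d(a_i-1)(l_i-l_0)+\sum_{j=1}^d(\xi_j-l_0).
\]
Taking $f=1$ shows that $\int e^\Psi d\xi<\infty$ for large $t$.

For a monomial $\varphi$ in the entries of $\zeta$, the function $e^\Psi\varphi(\zeta)$ is elementary in $(\tau,\log\tau,\xi)$, with the first two arguments regarded as independent variables. The curve $(\tau,\log\tau)$ eventually stays in one piece of any finite partition by affine inequalities. By Proposition \ref{elem}, $\int e^\Psi\varphi(\zeta)\,d\xi$ is therefore asymptotic to a positive multiple of a function of the form stated for $\theta$. Consequently the ratio
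\[
\int e^\Psi\varphi(\zeta)\,d\xi\Big/\int e^\Psi d\xi,
\]
which is at most $1$, converges. By the Weierstrass theorem it converges for every continuous $\varphi$ on $Z$. Summing over the simplices, we obtain a function $\theta_r$ of the stated form such that $\PP(M_tD\in\cdot\,,|M_tD|\le r)/\theta_r(t)$ converges weakly to a finite non-zero measure.

We must still remove the dependence on $r$. The function $\theta_r$ is determined by which $y_i^j$ vanish, by the orders of the others, and by the orders of the determinants. All these quantities are quotients of polynomials in the entries of $M_t$, of degree bounded independently of $r$. Their orders thus lie in a fixed finite set, and only finitely many functions $\theta_r$ occur. Since $\theta_r=O(\theta_{r'})$ for $r<r'$, the function $\theta_r$ is the same for all large $r$. This proves the vague convergence.

Finally, let $\lambda$ be semisimple, and let $H'$ be the diagonalizable part of $H$. The matrix $\lambda I-H'$ has the same $\lambda$, $U_s$ and $\kappa$ as $E$. The maps $t^HP_h$, $h\le0$, are bounded. Hence, for $0<\epsilon<1$, $y\in\Delta$ and $t\ge1$,
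\[
|t^Hy|\le C_\epsilon\big(1+|t^{(1+\epsilon)H'}y|\big),\qquad |t^{(1-\epsilon)H'}y|\le C_\epsilon\big(1+|t^Hy|\big).
\]
Theorem \ref{angular}, applied at $t^{1\pm\epsilon}$, gives $(1-\epsilon)\kappa\le\kappa'\le(1+\epsilon)\kappa$.
\epf

\section{Regular variation of Liouville distributions under non-diagonal scaling}
\label{S3}

We return to $X=RD$, where $R=\sum_iX_i$ need not have a density.

\begin{Def}
The variable $R$ is {\em regularly varying with index} $\rho\ge0$ if, for some $u\in\RV_{-\rho}$,
\begin{equation}
\label{radial}
\nu_s:=\frac{\PP(R\in s\,\cdot\,)}{u(s)}\to r^{-\rho-1}dr\quad\mbox{vaguely on }(0,\infty),\ s\to\infty.
\end{equation}
The vector $X$ is {\em regularly varying with operator tail index $E$} on an open cone $\Omega$ if, for some positive function $V$, the measures $\PP(X\in t^E\,\cdot\,)/V(t)$ converge vaguely on $\Omega$ to a non-zero Radon measure.
\end{Def}

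For $\rho>0$, condition \eqref{radial} means that $\PP(R>s)\in\RV_{-\rho}$, and one can take $u(s)=\rho\,\PP(R>s)$. If $X$ has a driving function $g\in\RV_{-\beta}$, then $\beta\ge a$, and the uniform convergence theorem \cite{BGT87} gives \eqref{radial} with $\rho=\beta-a$ and $u(s)=s^ag(s)$.

Let $E$ have real positive eigenvalues, and keep the notation of Section \ref{S2}. Put
\[
W=\{x\in\R^d:|t^Ex|=o(b(t))\},\qquad\Omega=\R^d\setminus W.
\]
We assume one of the following conditions.
\begin{itemize}
\item[(A)] The critical eigenvalue $\lambda$ is semisimple.
\item[(B)] $\|t^E\|=O(b(t))$.
\end{itemize}
Every diagonalizable $E$ satisfies (A). Under (A), $W$ is the sum of the generalized eigenspaces of $E$ with eigenvalues less than $\lambda$.

Condition (B) says that $t^E$ attains its maximal growth, up to a constant, on vectors that it maps into the positive orthant. It holds if the largest eigenvalue is semisimple and has a non-negative eigenvector. It also holds if the off-diagonal entries of $E$ are non-negative, since the columns of $t^E$, $t\ge1$, are then non-negative. Under (B), the bounded matrices $M_t^{-1}$ have entries in $\mathcal F$, so they converge to a matrix $P$, and $W=\ker P$.

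\begin{Pro}
\label{kernel}
Assume (A) or (B). Then the support of $\pi$ lies in $\Omega$, and under (B) it lies in $\{x:Px\in\Delta\}$. For $f\in C_c(\Omega)$, put
\[
F_{f,t}(r)=\int f(rx)\,\pi_t(dx),\qquad F_f(r)=\int f(rx)\,\pi(dx),\qquad r>0.
\]
For large $t$ the functions $F_{f,t}$ vanish outside a fixed compact subset of $(0,\infty)$, and they converge uniformly to $F_f$.
\end{Pro}

\pf A point $x$ of the support is a limit of points $M_{t_n}y_n$, with $t_n\to\infty$ and $y_n\to y$ in $\Delta$. Under (B), $Px=y$, so $x\notin W$. Under (A), $P_hy=0$ for $h>0$. Hence $P_0x=P_0y\ne0$ by \eqref{critical}, and again $x\notin W$.

By \eqref{b}, $F_{f,t}(r)=0$ for all large $r$, uniformly in large $t$. Suppose next that $x_n=r_nM_{t_n}y_n$ lies in the support of $f$, with $y_n\in\Delta$, $r_n\to0$ and $t_n\to\infty$. Then $\sum_{h\le0}P_hx_n\to0$ under (A), and $M_{t_n}^{-1}x_n\to0$ under (B). In both cases every limit point of $(x_n)$ lies in $W$, which is impossible. Finally, the functions $f(r\,\cdot)$, for $r$ in a compact subset of $(0,\infty)$, are equicontinuous and supported in a common compact set. So $\pi_t\to\pi$ uniformly on them.
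\epf

\begin{The}
\label{main}
Let $E$ have real positive eigenvalues and satisfy (A) or (B). Suppose that $R$ is regularly varying with index $\rho\ge0$, and put $V(t)=u(b(t))\theta(t)$.
\begin{enumerate}
\item The vector $X$ is regularly varying with operator tail index $E$ on $\Omega$:
\begin{equation}
\label{limit}
\frac{\PP(X\in t^E\,\cdot\,)}{V(t)}\to\mu\ \mbox{ vaguely on }\Omega,\qquad\mu(B)=\int_0^\infty\pi(B/r)\,r^{-\rho-1}dr.
\end{equation}
Under (A), $V\in\RV_{-\lambda\rho-\kappa}$.
\item If $E$ is diagonalizable, then $V(t)=u(t^\lambda)\,t^{-\kappa}(\log t)^q$ and
\[
\mu(B)=\sum_\sigma\int1_B(\Pi_\sigma z)\,(\ell_\sigma z)^{-\rho-a}\,m_\sigma(dz).
\]
\item Suppose that $X$ has a driving function $g\in\RV_{-\beta}$. Then \eqref{limit} holds in total variation on every compact subset of $\Omega$ if and only if $\mu$ is absolutely continuous.
\end{enumerate}
\end{The}

\pf (1) Since $t^{-E}X=(R/b(t))M_tD$, independence gives, for $f\in C_c(\Omega)$,
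\begin{equation}
\label{mix}
\EE f(t^{-E}X)=\theta(t)\,\EE F_{f,t}\big(R/b(t)\big).
\end{equation}
After division by $V(t)$, the right-hand side is $\nu_{b(t)}(F_{f,t})$. By Proposition \ref{kernel} and \eqref{radial}, it tends to $\int F_f(r)r^{-\rho-1}dr=\mu(f)<\infty$. The limit is non-zero because $\pi(\Omega)>0$. The index of $V$ follows from Theorem \ref{jordan}.

(2) Apply Theorem \ref{angular}, with $\phi(r,x)=r^{-\rho-a}1_B(x)$ in \eqref{pi}.

(3) Necessity is clear, since $X$ has a density. For sufficiency, write the $i$th row of $t^E$ as $b_i(t)(l_i+o(1))$, where $b_i$ is an order and $l_i$ is a non-zero linear form. Let $J$ be the set of indexes with the largest order $b_i$, and let $O=\{x\in\Omega:l_i(x)>0\mbox{ for all }i\}$. By the uniform convergence theorem, the density of $\PP(X\in t^E\,\cdot\,)/V(t)$ is $c(t)(\varphi(x)+o(1))$ locally uniformly on $O$, for some $c(t)>0$, where
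\[
\varphi(x)=\Big(\sum_{i\in J}l_i(x)\Big)^{-\beta}\prod_{i=1}^dl_i(x)^{a_i-1}.
\]
Near a point where some $l_i$ is negative, the density eventually vanishes. An absolutely continuous $\mu$ is therefore carried by $O$. Testing \eqref{limit} on $C_c(O)$ shows that $c(t)$ has a limit $c\in(0,\infty)$ and that $\mu$ has density $c\varphi1_O$. The densities thus converge almost everywhere. Multiply them by any non-negative $f\in C_c(\Omega)$ and apply Scheff\'e's lemma.
\epf

\begin{Rem}
\label{diag}
\begin{enumerate}
\item Let $E$ be diagonal with entries $\alpha_i$, so that $\lambda=\max_i\alpha_i$. Then $w$ is admissible if and only if $\min_iw_i=0$ and $w_i\ge\lambda-\alpha_i$ for all $i$. On $\A$ we have $\Phi(w)=\sum_ia_iw_i$. The only minimizer is $w_i=\lambda-\alpha_i$, and the standard basis gives $\Pi_\sigma=\Lambda_\sigma=I$. For $g\in\RV_{-\beta}$ we obtain
\[
V(t)=g(t^\lambda)\,t^{\sum_ia_i\alpha_i},\qquad\mu(dx)=\Big(\sum_{i:\,\alpha_i=\lambda}x_i\Big)^{-\beta}p(x)\,dx.
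\]
By part (3), this recovers \cite[Theorem 3.2]{Li23} for all Borel subsets of compact sets in $\Omega$.
\item That theorem is stated for all Borel subsets of the orthant that are bounded away from the origin. In this form it can fail, even for bounded sets of finite limiting measure. Take $d=2$, $a_1=a_2=1$, $(\alpha_1,\alpha_2)=(2,1)$, and $g(s)=cs^{-3}e^{-\sqrt{\log s}}$ for $s\ge1$. The set
\[
B=\{x:0<x_1<1/e,\ 1<x_2<1+(x_1/\log x_1)^2\}
\]
has $\mu(B)=\int_Bx_1^{-3}dx=1$. Its part with $1/t<x_1<2/t$ gives
\[
\frac{\PP(X\in t^EB)}{V(t)}=\int_B\frac{g(t^2x_1+tx_2)}{g(t^2)}\,dx\ge\frac{g(4t)}{t^3\tau^2g(t^2)}\asymp\frac{e^{(\sqrt2-1)\sqrt\tau}}{\tau^2}\to\infty.
\]
The closure of $B$ meets $W=\{x_1=0\}$.
\end{enumerate}
\end{Rem}

\begin{Exa}
\label{three}
Let $d=3$, $(a_1,a_2,a_3)=(c,c,1)$ and $g\in\RV_{-\beta}$. Let $E$ be the positive-definite matrix with eigenvalues $1,2,3$ and corresponding eigenvectors $(1,-1,0)$, $(1,1,0)$, $(0,0,1)$. Then $\lambda=3$ and $\Omega=\{x_3\ne0\}$. The admissible vectors are $(s,s,0)$ with $1\le s\le2$, where $\Phi=2+(2c-1)s$, and $(w_1,w_2,0)$ with $w_1,w_2\ge2$, where $\Phi=c(w_1+w_2)$. Hence
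\[
\frac{V(t)}{u(t^3)}=\begin{cases}t^{-1-2c},&c>1/2,\\ t^{-2}\log t,&c=1/2,\\ t^{-4c},&c<1/2.\end{cases}
\]
The eigenvectors, suitably scaled, form an adapted basis. For $c>1/2$, Theorem \ref{main} (2) shows that $\mu$ has density proportional to $(x_1+x_2)^{2c-2}x_3^{-\beta}$ on $\{x_1+x_2>0,\,x_3>0\}$. For $c\le1/2$, it shows that $\mu$ lives on the half-plane $\{x_1+x_2=0,\,x_3>0\}$, where it is proportional to $|x_1|^{2c-1}x_3^{-\beta}dx_1dx_3$. The pointwise asymptotics of the density give the first rate and the first limit for every $c$.

Now take $c=1/2$, keep $E(0,0,1)=(0,0,3)$, and let $E(1,1,0)=(1,1,0)$ and $E(1,-1,0)=(2,0,0)$. This matrix has a Jordan block and satisfies (A). The substitution $(y_1,y_2)=t^{-2}(\xi+\eta,\xi-\eta)$ gives $|M_ty|\asymp1+|\eta|+|\xi-\tau\eta|$ on $\Delta$. So, for large fixed $r$,
\[
\theta(t)\asymp t^{-2}\iint_{\{|\eta|<\xi,\ |\eta|\le r,\ |\xi-\tau\eta|\le r\}}\frac{d\xi\,d\eta}{\sqrt{\xi^2-\eta^2}}.
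\]
The region $\xi\le4r/\tau$ contributes $O(1/\tau)$ to the integral. On the rest, $|\eta|\le\xi/2$ for large $t$, and the contribution has order $\tau^{-1}\int_{4r/\tau}^{r\tau}d\xi/\xi$. Thus $\theta(t)=t^{-2}(\log t)^{-1}\log\log t$, and the iterated logarithm in Theorem \ref{jordan} does occur.
\end{Exa}

We next ask whether regular variation of $R$ is necessary. Let $\mathcal E$ be the set of $\rho\ge0$ for which there is a real $\xi$ with
\begin{equation}
\label{mellin}
\int_0^\infty F_f(r)\,r^{-\rho-1+\mathrm i\xi}\,dr=0\quad\mbox{for all }f\in C_c(\Omega).
\end{equation}
This set depends only on $E$ and $a_1,\dots,a_d$.

\begin{The}
\label{converse}
Let $E$ have real positive eigenvalues and satisfy (A) or (B).
\begin{enumerate}
\item The set $\mathcal E$ is at most countable, and it is empty under (B).
\item Suppose that $X$ is regularly varying with operator tail index $E$ on $\Omega$, with scaling function $V$. Then $V(t)\sim u(b(t))\theta(t)$ for some $u\in\RV_{-\rho}$, $\rho\ge0$. If $\rho\notin\mathcal E$, then $R$ is regularly varying with index $\rho$.
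\item For each $\rho\in\mathcal E$, there is an $R$ that is not regularly varying, but for which \eqref{limit} holds with some $u\in\RV_{-\rho}$.
\end{enumerate}
In particular, under (B), $X$ is regularly varying with operator tail index $E$ on $\Omega$ if and only if $R$ is regularly varying.
\end{The}

\pf (1) Choose $f\ge0$ with $F_f\ne0$. Its Mellin transform is a non-zero entire function, which has at most countably many zeros. Under (B), the form $l(x)=\sum_i(Px)_i$ equals $1$ on the support of $\pi$. Replacing $f$ by $\psi(l)f$, with $\psi$ continuous, then replaces $F_f$ by $\psi F_f$. So \eqref{mellin} would force $F_f=0$.

(2) Let $\mu'$ be the limiting measure, and put $\nu'_t=\theta(t)\PP(R\in b(t)\,\cdot\,)/V(t)$. By \eqref{mix}, $\nu_t'(F_{f,t})\to\mu'(f)$. For each $r>0$ there is $f\ge0$ with $F_f(r)>0$. Proposition \ref{kernel} therefore shows that the $\nu'_t$ are eventually bounded on each compact set, and then that $\nu'_t(F_f)\to\mu'(f)$.

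Fix $f_0\ge0$ with $\mu'(f_0)=1$, and put $u(s)=\EE F_{f_0}(R/s)$. Then $V(t)\sim u(b(t))\theta(t)$. Since $b$ is continuous and eventually increases to infinity, the measures $\nu_s=\PP(R\in s\,\cdot\,)/u(s)$ are eventually bounded on each compact set, and $\nu_s(F_f)\to\mu'(f)$ for all $f$. The identity $F_{f(c\,\cdot)}(r)=F_f(cr)$ gives
\[
u(s/c)/u(s)\to\mu'\big(f_0(c\,\cdot)\big),
\]
which is positive for $c$ near $1$. A positive measurable function with finite positive ratio limits on a set of positive measure is regularly varying \cite[Theorem 1.4.1]{BGT87}. So $u\in\RV_{-\rho}$, and $\rho\ge0$ because $u$ is bounded.

Let $\nu$ be a vague limit point of $\nu_s$. For every $c>0$,
\[
\int F_f(cr)\,\nu(dr)=\lim_{s\to\infty}\frac{u(s/c)}{u(s)}\,\nu_{s/c}(F_f)=c^\rho\mu'(f).
\]
With $\tilde F_f(r)=r^{-\rho}F_f(r)$ and $\tilde\nu(dr)=r^\rho\nu(dr)$, this reads $\int\tilde F_f(cr)\,\tilde\nu(dr)=\mu'(f)$. The case $f=f_0$ yields $\sup_c\tilde\nu([c,2c])<\infty$. For $\psi\in C_c(0,\infty)$, the function $k(c)=\int\psi(r/c)\,\tilde\nu(dr)$ is thus bounded and continuous. By Fubini's theorem,
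\[
\int_0^\infty\tilde F_f(xc)\,k(c)\,\frac{dc}c=\mu'(f)\int_0^\infty\psi(r)\,\frac{dr}r,\qquad x>0.
\]
Hence, for each $c'>0$, the function $k(c'\,\cdot)-k$ annihilates all dilates of all $\tilde F_f$.

By Wiener's theorem \cite[Section 7.2]{Ru62}, the dilates of a family in $L^1(dr/r)$ span a dense subspace if the Fourier transforms of the family on the multiplicative group have no common zero. For the family $\tilde F_f$ this is the condition $\rho\notin\mathcal E$. So $k$ is constant for every $\psi$, and $\tilde\nu$ is a multiple of $dr/r$. The multiple is positive and is fixed by $\nu(F_{f_0})=1$. Thus $\nu_s$ converges, and \eqref{radial} holds after $u$ is multiplied by a constant.

(3) Take $\xi$ as in \eqref{mellin}. Then $\xi\ne0$, since some $F_f$ is non-negative and non-zero. Let $R$ have density $c\,r^{-\rho-1}(\log r)^{-2}(2+\cos(\xi\log r))$ on $[e,\infty)$, and put $u(s)=2cs^{-\rho}(\log s)^{-2}$. Locally uniformly in $r$, the density of $\nu_s$ is
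\[
r^{-\rho-1}\Big(1+\tfrac12\cos\big(\xi\log(sr)\big)+o(1)\Big).
\]
The limit points of $\nu_s$ are not all proportional, so $R$ is not regularly varying. By \eqref{mellin} the cosine term integrates to zero against each $F_f$, and \eqref{mix} gives \eqref{limit}.
\epf

\begin{Exa}
The set $\mathcal E$ can be infinite for a positive-definite matrix. Let $d=2$ and $(a_1,a_2)=(1,2)$, and let $E$ have eigenvalues $1,2$ with eigenvectors $(2,1)$, $(1,-2)$. Then $\lambda=1$, $W=\{0\}$ and $\theta=1$, and $\pi$ is the law of $(1+D_1)x_0$ with $x_0=(2,1)/5$. Therefore
\[
\int_0^\infty F_f(r)r^{-z-1}dr=\EE(1+D_1)^z\int_0^\infty f(rx_0)r^{-z-1}dr,
\]
where
\[
\EE(1+D_1)^z=2\int_1^2s^z(2-s)\,ds=\frac{2\,(2^{z+2}-z-3)}{(z+1)(z+2)}.
\]
The numerator has order one and is not a polynomial times an exponential, so it has infinitely many zeros by Hadamard's theorem. At a zero, $2^{\operatorname{Re}z+2}=|z+3|$. The real parts of the zeros thus tend to $+\infty$, and $\mathcal E$ is unbounded.
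\end{Exa}

Finally, let $E$ be a real matrix whose eigenvalues have positive real parts. The real Jordan form gives $E=E_0+E_1$, where $E_0$ and $E_1$ commute, $E_0$ has real positive eigenvalues, and $E_1$ is diagonalizable over $\mathbb C$ with purely imaginary eigenvalues.

\begin{The}
\label{complex}
Suppose that $E_0$ satisfies (A) or (B), and that $R$ is regularly varying. Let $\Omega$, $V$ and $\mu$ be those of Theorem \ref{main} for $E_0$. Then $X$ is regularly varying with operator tail index $E$ on $\Omega$ if and only if $\mu$ is invariant under $t^{E_1}$ for all $t>0$. In that case \eqref{limit} holds for $E$, with the same $V$ and $\mu$.
\end{The}

\pf The closure $K$ of $\{t^{E_1}:t>0\}$ is a compact group. It commutes with $E_0$, so it preserves $\Omega$. Every $k\in K$ is a limit of matrices $t_n^{-E_1}$ with $t_n\to\infty$. Along any such sequence, $t^{-E}=t^{-E_1}t^{-E_0}$ and Theorem \ref{main} give
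\[
\PP(X\in t_n^E\,\cdot\,)/V(t_n)\to\mu\circ k^{-1}.
\]
If $\mu$ is invariant, convergence follows from the compactness of $K$. Conversely, suppose that some scaling function $V'$ gives a non-zero limit. Test on a $K$-invariant $f\in C_c(\Omega)$ with positive integral for both this limit and $\mu$. This shows that $V'/V$ tends to a positive constant. Hence all the measures $\mu\circ k^{-1}$ coincide.
\epf

\section{Concluding remarks}
\label{S4}

Regular variation of the sum of a Liouville vector gives operator regular variation on $\Omega$ for every diagonalizable matrix with positive eigenvalues. The exponent $\lambda\rho+\kappa$ has a radial part and a geometric part. The second is determined by the eigenvalues, the Dirichlet parameters, and the position of the eigenspaces relative to the faces of the orthant. Singular limits, additional logarithmic factors and failures of the converse all occur for positive-definite matrices, and none of them occurs for diagonal ones.

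Section \ref{S3} does not cover matrices that have a Jordan block at the critical eigenvalue and also violate (B). Theorem \ref{jordan} still applies to them when the eigenvalues are real, but the normalization in \eqref{limit} can fail. For example, if $E=\left(\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right)$, then $t^{-E}X=t^{-1}(X_1+\tau X_2,X_2)$, $b(t)=t$ and $W=\{0\}$. For Pareto $R$, the probability that $1\le|t^{-E}X|\le2$ has order $u(t/\tau)$, which is of larger order than $u(t)\theta(t)$. We leave the general treatment of such matrices open.

\end{document}
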